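# Asymptotics of maximum likelihood parameter estimates for Gaussian processes: Matérn priors of every smoothness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article studies the unconstrained joint maximum likelihood estimates of the magnitude $\sigma$ and scale $\lambda$ of a zero-mean Matérn model of any fixed smoothness $\nu>0$. The data are exact evaluations of a deterministic function at quasi-uniform points of $[0,1]$. We assume that the function is Riemann integrable and not almost everywhere a polynomial of degree at most $\nu$. The estimate of $\sigma^2\lambda^{2\nu}$ is then asymptotic to a multiple of a discrete quadratic variation of order $\nu$. Under a further regularity condition, which sample paths of the model satisfy and which is void for $\nu=1/2$, the estimate of $\lambda$ tends to zero, stays in a compact set, or diverges according as this variation does. We characterise the limit points in the second case and give exact asymptotic constants in the other two. For half-integer $\nu$ the limit points solve an explicit polynomial equation. The case $\nu=1/2$ disproves a conjecture of Karvonen, Tronarp and Särkkä.

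***Index Terms*—** Gaussian process regression, Matérn kernel, maximum likelihood estimation, quadratic variation, flat limit

## 1. INTRODUCTION

When a Gaussian process serves as a model for a deterministic function, its parameters have no true values. What their estimates measure must be worked out from the function itself. Karvonen, Tronarp and Särkkä [5] did this for an Ornstein–Uhlenbeck process started at $f(0)$ and observed at equispaced points. For a Riemann integrable $f$ with finite quadratic variation $V$ and $\int_0^1f^2>0$ they proved that

$$\lambda_{\rm ML}\to\frac{f(0)^2-f(1)^2+V}{2\int_0^1f^2},\qquad \lambda_{\rm ML}\sigma^2_{\rm ML}\to\frac V2. \tag{1}$$

They conjectured that the same limits hold for the stationary Matérn $1/2$ model, and proposed general $\nu>0$ as a further problem.

Later work on deterministic functions has mostly concerned the magnitude at a fixed scale [6, 10] or the smoothness [3, 12]. For the scale, Karvonen and Oates [4] study degeneracy at a fixed sample size. Pramanick and Karvonen [14], following Xu and Stein [16], treat the Gaussian kernel and prove lower bounds on the estimated lengthscale. More is known when the data are drawn from the model. Then $\sigma^2\lambda^{2\nu}$ is consistently estimable but $\lambda$ is not [17, 18, 7]. Zhang and Zimmerman [19] study the infill limits of the inconsistent estimates for $\nu=1/2$. Castruccio [2] shows that the fitted Matérn range, restricted to a compact set, has a random limit.

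This article treats every $\nu>0$ on $[0,1]$, with quasi-uniform points, no probabilistic assumption on $f$, and no bounds on the parameters. Throughout the results, $f$ is not almost everywhere a polynomial of degree at most $\nu$. Theorem 3.8 extends the second limit in (1) to every such Riemann integrable function. Theorem 3.9 replaces the first limit for the *admissible* functions of Section 2.2. It also covers vanishing and infinite variation. Corollary 3.10 makes the result explicit for half-integer $\nu$ and shows that the conjecture is false. We know of no earlier result that gives these asymptotics for a deterministic function and general $\nu$.

The likelihood has no closed form here. The main new ingredient is a bound on the interpolant of a rough function on the whole real line (Lemmas 3.2 and 3.3). Its proof combines a Wiener–Hopf factorisation with a commutator argument in the spirit of Nitsche and Schatz [11]. Replacing a rough function by a smooth one with the same values is an idea of Narcowich, Ward and Wendland [9]. Section 3.3 interprets the results and Section 4 contains examples.

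## 2. SETTING

A function $f\colon[0,1]\to\mathbb R$ is evaluated at points $0=t_1<\dots<t_N=1$, which may depend on $N$. We put $h=1/N$ and assume *quasi-uniformity*: $c_0h\le t_{n+1}-t_n\le h/c_0$ for a fixed $c_0>0$. The data vector is $y=(f(t_n))_{n=1}^N$, and $N$ is always taken sufficiently large. Constants implied by $\lesssim$ do not depend on $N$.

### 2.1. A Matérn model

Fix $\nu>0$ and set
$$s=\nu+\tfrac12,\qquad r=\max\{s-1,0\},\qquad \kappa=s-r\in(\tfrac12,1].$$
Let $\Phi_\lambda$ have the Fourier transform $(\lambda^2+\omega^2)^{-s}$, where $\hat u(\omega)=\int e^{-i\omega t}u(t)\,dt$. We model $f$ by a zero-mean Gaussian process with covariance
$$\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}(\lambda|t|)^\nu \mathrm K_\nu(\lambda|t|)=v\,\Phi_\lambda(t),\qquad v=\frac{\sigma^2\lambda^{2\nu}}{c_\nu},\quad c_\nu=\frac{\Gamma(\nu)}{2\sqrt\pi\,\Gamma(s)}.$$
Define
$$\|u\|_{a,\lambda}^2=\frac1{2\pi}\int(\lambda^2+\omega^2)^a|\hat u(\omega)|^2d\omega,\qquad \|u\|_a=\|u\|_{a,1},\qquad |u|_s=\|u\|_{s,0}.$$
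The reproducing kernel Hilbert space of $\Phi_\lambda$ is $H^s=H^s(\mathbb R)$ with the norm $\|\cdot\|_{s,\lambda}$. The interpolant of least norm is $I_{N,\lambda}f=\Phi_\lambda*\mu_{N,\lambda}$, where $\mu_{N,\lambda}$ is a measure on the points $t_n$. On $H^s$, the map $I_{N,\lambda}$ is an orthogonal projection. We write $I_N=I_{N,1}$ and $[f]_N^2=h\sum_nf(t_n)^2$.

We use the standard inequalities
$$\|u\|_{L^2(0,1)}\lesssim h^s|u|_s+[u]_N,\qquad \|u\|_{H^s(0,1)}\lesssim|u|_s+\|u\|_{L^2(0,1)},\qquad [u]_N\lesssim\|u\|_0+h^\beta\|u\|_\beta, \tag{2}$$
where $\beta>1/2$. The first is the sampling inequality [1]. It is obtained by summing local estimates and so also holds on a half-line.

Let $\psi_n$ be disjointly supported translates of a smooth bump of width $\asymp h$, with $\psi_n(t_n)=1$. Scaling and interpolation give
$$\Big\|\sum_nf(t_n)\psi_n\Big\|_a\lesssim h^{-a}[f]_N\qquad(a\ge0). \tag{3}$$
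If $f$ is Riemann integrable, then $\limsup[f]_N\lesssim\|f\|_{L^2(0,1)}\lesssim\liminf[f]_N$.

### 2.2. On quadratic variation and admissible functions

The *discrete quadratic variation of order $\nu$* is
$$V_N=\frac1N\inf\{|u|_s^2: u\in H^s,\ u(t_n)=f(t_n)\text{ for all }n\}.$$
It involves neither parameter. For $\nu=p-1/2$ with $p\in\mathbb N$, the infimum is the squared $L^2(0,1)$ norm of the $p$th derivative of the natural spline interpolant of degree $2p-1$. For $\nu=1/2$ and equispaced points,
$$V_N=(1-h)\sum_n\big(f(t_{n+1})-f(t_n)\big)^2.$$

We call $f$ **admissible** if $f=f_1+f_2$, where

- $f_1$ is in the Hölder space $C^\alpha[0,1]$ for some $\alpha>r$;
- $f_2$ vanishes near $0$ and $1$, and is Riemann integrable if $\nu\le1/2$, or a continuous element of $H^\beta$ for some $\beta>\max\{r,1/2\}$ if $\nu>1/2$.

For $\nu=1/2$ we call every Riemann integrable function admissible.

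Sample paths of the model are in $C^\alpha$ for all $\alpha<\nu$ and are therefore admissible. Interior jumps are allowed for $\nu\le1/2$, and interior singularities $|t-t_*|^{\nu-1/2}$ for $\nu>1/2$.

To an admissible $f$ we attach functions $\varphi_j\in C_c^\infty(\mathbb R)$ by mollifying $f_2$ and a compactly supported Hölder extension of $f_1$. For $\nu=1/2$ we instead take any such functions that converge to $f$ in $L^2(0,1)$ and agree with $f$ at $0$ and $1$.

## 3. ASYMPTOTICS OF MAXIMUM LIKELIHOOD ESTIMATES

This section reduces the likelihood equation to two quantities, finds their limits, and deduces the main results.

### 3.1. Maximum likelihood estimation

Let $K(\lambda)=(\Phi_\lambda(t_i-t_j))_{i,j}$ and
$$Q_N(\lambda)=y^{\mathsf T}K(\lambda)^{-1}y=\|I_{N,\lambda}f\|_{s,\lambda}^2.$$
The function $Q_N$ is non-decreasing and $Q_N(0):=Q_N(0+)=NV_N$. Maximising the likelihood over $v$ shows that $\lambda_{\rm ML}$ is any minimiser over $(0,\infty)$ of
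$$\ell_N(\lambda)=N\log Q_N(\lambda)+\log\det K(\lambda),$$
and that $\sigma_{\rm ML}^2\lambda_{\rm ML}^{2\nu}=c_\nu Q_N(\lambda_{\rm ML})/N$.

For a closed subspace $M\subset H^{-s}$ with orthonormal basis $(\mu_j)$, put $T(M)=\sum_j\|\mu_j\|_{-s-1}^2$. Define
$$A_N(\lambda)=\lambda^2\|I_{N,\lambda}f\|_{s-1,\lambda}^2=\lambda^2\|\mu_{N,\lambda}\|_{-s-1,\lambda}^2,\qquad \tau_N(\lambda)=T(\operatorname{span}\{\delta_{\lambda t_n}\}_n).$$
Differentiating $\hat\Phi_\lambda$, and rescaling time by $\lambda$ in the second identity, gives
$$\lambda Q_N'(\lambda)=2sA_N(\lambda),\qquad \lambda\frac{d}{d\lambda}\log\det K(\lambda)=-2s\,\tau_N(\lambda). \tag{4}$$
Every minimiser therefore satisfies
$$\frac{A_N(\lambda_{\rm ML})}{\tau_N(\lambda_{\rm ML})}=\frac{Q_N(\lambda_{\rm ML})}{N}. \tag{5}$$

The continuous counterparts of $\tau_N$ and $A_N$ are as follows. For $\lambda\ge0$ let $M_\lambda=\{\mu\in H^{-s}:\operatorname{supp}\mu\subset[0,\lambda]\}$ and $\tau(\lambda)=T(M_\lambda)$. For $f\in H^s(0,1)$ let $f^\lambda$ be the extension to $\mathbb R$ of least $\|\cdot\|_{s,\lambda}$ norm, and put
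$$A_f(\lambda)=\lambda^2\|f^\lambda\|_{s-1,\lambda}^2.$$

To describe small $\lambda$, write $\nu=k+\theta$ with $k\in\mathbb Z$ and $\theta\in(-\frac12,\frac12]$, and let
$$\rho(\lambda)=\lambda^{2|\theta|}\quad(\theta\ne0),\qquad \rho(\lambda)=\log^{-2}(1/\lambda)\quad(\theta=0).$$
If $\nu=p-1/2$, set
$$B(f)=\frac{f^{(p-1)}(0)^2+f^{(p-1)}(1)^2}{p}.$$
Otherwise let $w$ be the probability density on $(0,1)$ proportional to $(t(1-t))^{-1/2-\theta}$, and set
$$B(f)=C_\nu\,b(f)^2,\qquad b(f)=\int_0^1f^{(k)}(t)w(t)\,dt,$$
where
$$C_\nu=\begin{cases}\dfrac{4^{1-\theta}\pi\,\Gamma(2\nu-k)}{(k+1)!\,\Gamma(\theta)^2},&\theta>0,\\[3mm] \dfrac{\pi}{\nu(\nu+1)},&\theta=0,\\[3mm] \dfrac{4^{1+5\theta}\pi\,(k-1)!\,\Gamma(1+\theta)^2}{\Gamma(2\nu+2-k)\,\Gamma(-\theta)^2\,\Gamma(1-\theta)^2},&\theta<0.\end{cases}$$
The functional $b$ is bounded on $H^s(0,1)$ by the Sobolev embedding and Hölder's inequality.

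For admissible $f$ we define $A_f(\lambda)$ and $b(f)$ as the limits of $A_{\varphi_j}(\lambda)$ and $b(\varphi_j)$. The proof of Lemma 3.7 shows that these limits exist and do not depend on the choice of $\varphi_j$.

### 3.2. Asymptotic analysis

The operators $(1+\partial)^a$, with symbols $(1+i\omega)^a$, are *causal*: if $u$ vanishes on $(-\infty,t)$, so does $(1+\partial)^au$. The operator $L=(1+\partial)^s$ maps $H^a$ isometrically onto $H^{a-s}$. We begin with the determinant.

**Lemma 3.1.** *We have $\nu/s\le\tau_N(\lambda)\le\lambda/2+C$ for a constant $C$. Moreover:*

*(a) If $\lambda_N\to\lambda\in[0,\infty)$, then $\tau_N(\lambda_N)\to\tau(\lambda)$.*

*(b) If $\lambda_N\to\infty$ and $h\lambda_N\to0$, then $\tau_N(\lambda_N)/\lambda_N\to1/2$.*

*(c) $\tau(0)=n(2s-n)/(2s)$ with $n=\lceil\nu\rceil$. If $s=p\in\mathbb N$, then $\tau(\lambda)=(\lambda+p)/2$.*

*Proof.* The lower bound holds because $T$ is monotone and $T(\operatorname{span}\{\delta_0\})=c_{\nu+1}/c_\nu=\nu/s$.

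Let $e_t$ be the translate by $t$ of the even distribution with Fourier transform $(1+\omega^2)^{(s-1)/2}$. Then $\|e_t\|_{-s}^2=1/2$. If $P_M$ is the orthogonal projection of $H^{-s}$ onto $M$, Plancherel's theorem gives
$$T(M)=\int_{\mathbb R}\|P_Me_t\|_{-s}^2\,dt. \tag{6}$$
Put $\eta=L^{-1}e_0$. Both $\hat\eta$ and $\hat\eta'$ are square integrable, so $\int|x|\eta(x)^2dx<\infty$. If $M\subset M_\lambda$, causality gives $L^{-1}M\subset L^2(0,\infty)$. Hence for $t<0$ the integrand in (6) is at most $\int_{|t|}^\infty\eta^2$, which is integrable in $t$. By reflection the same bound, with $t-\lambda$ in place of $|t|$, holds for $t>\lambda$. This proves the upper bound and provides a dominating function.

(a) Let $M^N=\operatorname{span}\{\delta_{\lambda_Nt_n}\}$. Weak limits of bounded sequences from $M^N$ lie in $M_\lambda$. Conversely, each element of $M_\lambda$ is a strong limit of elements of $M^N$. For $\lambda>0$ this follows by dilation, mollification and Riemann sums. For $\lambda=0$ the space $M_0$ is spanned by $\delta_0^{(j)}$, $0\le j<\nu$, and these are limits of divided differences. So $P_{M^N}\to P_{M_\lambda}$ strongly, and dominated convergence applies to (6).

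(b) For $x\in(0,1)$ the sets $\{\lambda_N(t_n-x)\}_n$ become dense in $\mathbb R$, so $\|P_{M^N}e_{\lambda_Nx}\|_{-s}^2\to1/2$. Fatou's lemma gives the lower bound that matches the upper bound above.

(c) The Gram determinant of $\delta_0,\dots,\delta_0^{(n-1)}$ in $\|\cdot\|_{-s,\lambda}$ is a constant times $\lambda^{-n(2s-n)}$. Differentiating as in (4) gives $\tau(0)$.

If $s=p$, then $L$ is a differential operator, and $L^{-1}M_\lambda$ is the orthogonal sum of $L^2(0,\lambda)$ and a translate of $L^{-1}M_0$. The first summand contributes $\lambda(2\pi)^{-1}\int(1+\omega^2)^{-1}d\omega=\lambda/2$. The second contributes $\tau(0)=p/2$. □

The next two lemmas control $I_Nf$ on all of $\mathbb R$, including the part outside $[0,1]$.

**Lemma 3.2.** *Fix $d_0\in(0,1)$. If $g\in C_c^\infty(\mathbb R)$ vanishes on $(-\infty,1/3]$, then*
$$\|I_Ng\|_r\lesssim\|g\|_r+h^\kappa\|g\|_s+|(1+\partial)^{s-1}g(1)|+h^\kappa\log(1/h)\sup_{[1-d_0,1]}|Lg|. \tag{7}$$

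*Proof.* We first interpolate on the larger set $Y=\{t_n\}\cup\{-h,-2h,\dots\}$. Let $Z=\{z\in H^s:z|_Y=0\}$, and let $\Pi$ be the orthogonal projection of $L^2$ onto $(LZ)^\perp$. Causality gives $L^2(1,\infty)\subset LZ$, so $\Pi$ annihilates $L^2(1,\infty)$ and has range in $L^2(-\infty,1)$.

*Step 1: two estimates for $\Pi$.* For $z\in Z$ we have $\|z\|_{L^2(-\infty,1)}\lesssim h^s\|z\|_s$. Apply an extension operator that is bounded on both $L^2$ and $H^s$, and interpolate. This gives $\tilde z$, equal to $z$ on $(-\infty,1]$, with
$$\|\tilde z\|_a\lesssim h^{s-a}\|z\|_s\qquad(0\le a\le s). \tag{8}$$
By causality $L\tilde z=Lz$ on $(-\infty,1)$. If $\phi\in H^\kappa$ is supported in $(-\infty,1]$, then $|\langle\phi,Lz\rangle|\le\|\phi\|_\kappa\|\tilde z\|_r$. Hence
$$\|(1-\Pi)\phi\|_0\lesssim h^\kappa\|\phi\|_\kappa. \tag{9}$$

Take $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Put $\chi_d(t)=\chi((t-1)/d)$ for $d\ge h$. Since $\chi_d\tilde z\in Z$, we have $\Pi\chi_dLz=-\Pi[L,\chi_d]\tilde z$. The symbol of $L$ satisfies
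$$|(1+i(\omega+\xi))^s-(1+i\omega)^s|\lesssim|\xi|^s+|\xi|^\kappa(1+|\omega|)^r.$$
Young's inequality and (8) then give
$$\|[L,\chi_d]\tilde z\|_0\lesssim d^{-s}\|\tilde z\|_0+d^{-\kappa}\|\tilde z\|_r\lesssim(h/d)^\kappa\|Lz\|_0.$$
This bounds $\Pi\chi_d(1-\Pi)$, and so also its adjoint. Therefore
$$\|[\Pi,\chi_d]\|\lesssim(h/d)^\kappa. \tag{10}$$

*Step 2: the endpoint.* Let $e(t)=e^{t-1}1_{\{t<1\}}$ and $E=(1-\Pi)e$, which is supported in $(-\infty,1]$. For $h\le d\le1$ we have $\|\chi_de\|_0\lesssim d^{1/2}$. The Fourier transform of $(1-\chi_d)e$ is $O(\min\{1,|\omega|^{-1},d^{-1}\omega^{-2}\})$, so $\|(1-\chi_d)e\|_\kappa\lesssim d^{1/2-\kappa}$.

Split $e=\chi_de+(1-\chi_d)e$. With $d=h$, (9) gives $\|E\|_0\lesssim h^{1/2}$. For general $d$,
$$(1-\chi_{2d})(1-\Pi)\chi_de=-[\Pi,\chi_{2d}]\chi_de,$$
so (9) and (10) bound the norm of $E$ in $L^2(-\infty,1-4d)$ by a multiple of $h^\kappa d^{1/2-\kappa}$. Together these bounds give
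$$\|E\|_{L^2(-\infty,1-d)}\lesssim h^\kappa d^{1/2-\kappa}\qquad(h\le d\le1).$$
Summing over dyadic $d$ with the Cauchy–Schwarz inequality yields $\|E\|_{L^1(0,1)}\lesssim h^\kappa\log(1/h)$. Consequently
$$|\langle Lg,E\rangle|\lesssim h^\kappa\|g\|_s+h^\kappa\log(1/h)\sup_{[1-d_0,1]}|Lg|. \tag{11}$$

*Step 3: the interpolant on $Y$.* Let $u=L^{-1}\Pi Lg$, $z=g-u\in Z$, and $F=(1+\partial)^{s-1}u$. On $(-\infty,1)$ we have $F=(1+\partial)^{s-1}(g-\tilde z)$. On $(1,\infty)$ we have $Lu=0$, so $F(t)=F(1)e^{1-t}$. Also
$$F(1)=\langle Lu,e\rangle=(1+\partial)^{s-1}g(1)-\langle Lg,E\rangle.$$
Multiplication by the indicator of a half-line is bounded on $H^a$ for $0\le a<1/2$ [8, Chapter 1, Section 11]. Since $1-\kappa<1/2$,
$$\|u\|_r=\|F\|_{1-\kappa}\lesssim\|g\|_r+\|\tilde z\|_r+|F(1)|.$$
By (8) and (11), $\|u\|_r$ obeys the bound in (7).

*Step 4: removing the extra points.* Let $\mathcal A=(1-\partial^2)^s$ and $\mu=\mathcal Au$. As $\mu$ annihilates $Z$, it lies in the closed span of the point masses on $Y$. Take a smooth $\eta$ equal to $1$ on $(-\infty,1/4]$ and $0$ on $[1/3,\infty)$. Then $\eta^2u\in Z$, so
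$$0=\langle\eta\mu,\eta u\rangle=\|\eta u\|_s^2-\langle[\mathcal A,\eta]u,\eta u\rangle.$$
The commutator has order $2s-1$ and so maps $H^{s-1}$ to $H^{-s}$. Thus $\|\eta u\|_s\lesssim\|u\|_{s-1}$, and then $\|\eta\mu\|_{-s}\lesssim\|u\|_{s-1}$.

Finally, $(1-\eta)\mu$ is a measure on the points $t_n$, so $I_N$ fixes $\Phi_1*((1-\eta)\mu)$. Hence
$$\|I_Ng-u\|_s=\|(I_N-1)(\Phi_1*(\eta\mu))\|_s\le\|\eta\mu\|_{-s}\lesssim\|u\|_r.\qquad□$$

**Lemma 3.3.** *If $f$ is admissible, then $\lim_j\limsup_N\|I_N(f-\varphi_j)\|_r=0$. In particular, $\|I_Nf\|_r$ is bounded.*

*Proof.* Let $\nu=1/2$. Between consecutive points $I_Nf$ solves $u''=u$, and outside $[0,1]$ it is a decaying exponential. The maximum principle gives $\|I_Nf\|_0\lesssim[f]_N+|f(0)|+|f(1)|$. Apply this to $f-\varphi_j$.

For other $\nu$, decrease the exponents so that $\alpha\in(r,s)$ is not an integer and $\beta\le s$. After one more small decrease of $\alpha$, the mollifications of $f_1$ converge in $C^\alpha$. Those of $f_2$ converge in $H^\beta$ if $\nu>1/2$, and in $L^2$ if $\nu<1/2$.

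It thus suffices to bound $\limsup_N\|I_N\phi\|_r$ by the corresponding norm of $\phi$, for $\phi$ of each of the three types with support in a fixed bounded set. For the last two types we may assume $\operatorname{supp}\phi\subset[2d_0,1-2d_0]$. By a partition of unity and the reflection $t\mapsto1-t$, we may also assume that $\phi$ vanishes on $(-\infty,2/5]$.

Let $\phi_h$ be the mollification of $\phi$ at scale $h$ by a compactly supported kernel whose moments of orders $1,\dots,\lceil s\rceil$ vanish. In the Riemann integrable case take $\phi_h=0$ instead. We apply (7) to
$$g=\phi_h+\sum_n(\phi-\phi_h)(t_n)\psi_n,$$
for which $I_Ng=I_N\phi$.

Suppose $\phi\in C^\alpha$. Then $\|g\|_{C^\gamma}\lesssim h^{\alpha-\gamma}\|\phi\|_{C^\alpha}$ for $\gamma\ge\alpha$. For functions with support in a fixed bounded set,
$$\|g\|_a+\|(1+\partial)^ag\|_\infty\lesssim\|g\|_{C^\gamma}\qquad\text{whenever }\gamma>\max\{a,0\}.$$
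Use $\gamma=\alpha$ for the first and third terms of (7), and $\gamma\in(s,s+\alpha-r)$ for the other two. This gives $\|I_N\phi\|_r\lesssim\|\phi\|_{C^\alpha}$.

In the other two cases $g$ vanishes on $[1-3d_0/2,\infty)$. The convolution kernel of $(1+\partial)^a$ is smooth away from the origin, so the last two terms of (7) are $\lesssim\|g\|_0$. For $\phi\in H^\beta$, (2) gives $[\phi-\phi_h]_N\lesssim h^\beta\|\phi\|_\beta$, and then (3) gives $\|g\|_r+h^\kappa\|g\|_s\lesssim\|\phi\|_\beta$. For Riemann integrable $\phi$ and $\nu<1/2$, (3) gives $\|g\|_0+h^s\|g\|_s\lesssim[\phi]_N$. □

These bounds transfer from $\lambda=1$ to every other scale.

**Lemma 3.4.** *Let $f$ be arbitrary.*

*(a) For fixed $\lambda_0>0$ and all $\lambda\ge\lambda_0$, we have $A_N(\lambda)^{1/2}\lesssim\lambda^s\|I_Nf\|_r$.*

*(b) For $\lambda\le1$, we have $\|\mu_{N,\lambda}\|_{-s-1}+|I_{N,\lambda}f-I_Nf|_s\lesssim\|I_Nf\|_{s-1}$.*

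*Proof.* Write $u_\lambda=I_{N,\lambda}f$ and $\mu_\lambda=\mu_{N,\lambda}$.

(a) Let $J$ be the Fourier multiplier with symbol $((1+\omega^2)/(\lambda^2+\omega^2))^s$. This symbol is bounded and differs from $1$ by $O(\lambda^2/(\lambda^2+\omega^2))$. Since $Ju_1=\Phi_\lambda*\mu_1$ is fixed by $I_{N,\lambda}$,
$$u_\lambda=Ju_1+I_{N,\lambda}(1-J)u_1.$$
Using $\lambda\|\cdot\|_{a-1,\lambda}\le\|\cdot\|_{a,\lambda}$, we obtain
$$A_N(\lambda)^{1/2}\le\lambda\|Ju_1\|_{s-1,\lambda}+\|(1-J)u_1\|_{s,\lambda}\lesssim\lambda\|u_1\|_{s-1,\lambda}\lesssim\lambda^s\|u_1\|_r.$$

(b) Put $R=\|u_1\|_{s-1}=\|\mu_1\|_{-s-1}$. For a measure $\mu$ on the points $t_n$,
$$\|\mu-\mu_1\|_{-s}^2+\big(\|\mu\|_{-s,\lambda}^2-\|\mu\|_{-s}^2\big)=Q_N(1)+\|\mu\|_{-s,\lambda}^2-2\mu(f). \tag{12}$$
Both terms on the left are non-negative. The minimum of (12) is $Q_N(1)-Q_N(\lambda)$, attained at $\mu_\lambda$.

The moments of $\mu_1$ of order below $\lceil s\rceil$ are $O(R)$. Match them by a measure $\varrho$ on $\lceil s\rceil$ points $t_n$ at mutual distances $\gtrsim1$, and take $\mu=\mu_1-\varrho$. Then $\|\varrho\|_{-s}\lesssim R$, and $|\hat\mu(\omega)|\lesssim R|\omega|^s$ for $|\omega|\le1$. Moreover,
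$$(\lambda^2+\omega^2)^{-s}-(1+\omega^2)^{-s}\lesssim\min\{|\omega|^{-2s},|\omega|^{-2s-2}\}.$$
So (12) is $O(R^2)$ for this $\mu$. Hence $\|\mu_\lambda-\mu_1\|_{-s}^2\le Q_N(1)-Q_N(\lambda)\lesssim R^2$. By Pythagoras' theorem, also
$$|u_1-u_\lambda|_s^2\le\|u_1\|_{s,\lambda}^2-Q_N(\lambda)\le Q_N(1)-Q_N(\lambda).\qquad□$$

**Lemma 3.5.** *Let $\nu=p-1/2$ with $p\in\mathbb N$. For admissible $f$,*
$$\begin{aligned}A_f(\lambda)={}&\lambda^2\int_0^1\big[(\lambda+\partial)^{p-1}f\big]^2+\frac\lambda2\Big(\big[(\lambda+\partial)^{p-1}f(1)\big]^2+\big[(\lambda-\partial)^{p-1}f(0)\big]^2\Big)\\&+2\lambda^3\sum_{j=0}^{p-2}\big[(\lambda+\partial)^{p-2-j}(\lambda-\partial)^jf(0)\big]^2.\end{aligned} \tag{13}$$
*The same expression, with $I_{N,\lambda}f$ in place of $f$, equals $A_N(\lambda)$.*

*Proof.* Let $u\in H^p$ solve $(\lambda^2-\partial^2)^pu=0$ off $[0,1]$, as both $I_{N,\lambda}f$ and the minimal extension of a smooth function do. Put $g_j=(\lambda+\partial)^{p-1-j}(\lambda-\partial)^ju$, so that $\|u\|_{p-1,\lambda}^2=\int_{\mathbb R}g_0^2$.

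On $(1,\infty)$ we have $g_0=g_0(1)e^{-\lambda(t-1)}$, and on $(-\infty,0)$ we have $g_{p-1}=g_{p-1}(0)e^{\lambda t}$. With $z_j=(\lambda+\partial)^{p-2-j}(\lambda-\partial)^ju$, we have $g_j^2-g_{j+1}^2=2\lambda(z_j^2)'$. Integrating this over $(-\infty,0)$ and summing over $j$ gives (13) for $u$.

For admissible $f$, the functions $\varphi_j$ converge to $f$ in $H^{p-1}(0,1)$, and their derivatives of order at most $p-1$ converge at the endpoints. So (13) passes to the limit. □

For the remaining values of $\nu$ we need the flat limit $\lambda\to0$ one order beyond the convergence to polyharmonic splines studied in [15].

**Lemma 3.6.** *Suppose $|\theta|<1/2$. Let $\mu$ be a finite combination of point masses in $[0,1]$, let $g=\Phi_\lambda*\mu$, and put $R=\|\mu\|_{-s-1}+\|g\|_{L^2(0,1)}$. Then, uniformly in $\mu$ as $\lambda\to0$,*
$$\frac{\lambda\|\mu\|_{-s-1,\lambda}}{\sqrt{\tau(0)\rho(\lambda)}}=\big(\sqrt{C_\nu}+o(1)\big)|b(g)|+o(R). \tag{14}$$
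*Moreover, $|b(\Phi_1*\mu)|\lesssim\|\mu\|_{-s-1}$.*

*Proof.* Let $m_j=\int t^j\,d\mu/j!$ and $x=-i\omega$. Taylor's formula with integral remainder gives
$$\hat\mu=\sum_{j<k}m_jx^j+m_kx^k\hat w+\zeta,\qquad\zeta=x^k\hat\gamma, \tag{15}$$
where $\gamma$ is a finite signed measure on $[0,1]$ of total mass zero. With $R_0=\|\mu\|_{-s-1}$ we have
$$|m_j|\lesssim R_0,\qquad|\zeta(\omega)|\lesssim R_0|\omega|^{k+1}\ \ (|\omega|\le1),\qquad\int_{|\omega|>1}|\omega|^{-2s-2}|\zeta|^2\lesssim R_0^2.$$
Also $|\hat w(\omega)|\lesssim(1+|\omega|)^{\theta-1/2}$. Put
$$p_j=m_j\lambda^{j-\nu},\qquad P(\xi)=\sum_{j\le k}p_j(-i\xi)^j,\qquad\varepsilon=\lambda^{1-|\theta|}\log(1/\lambda).$$
Let $\|\cdot\|_{(a)}$ be the $L^2$ norm for the measure $(1+\xi^2)^{-a}d\xi/2\pi$. For $l+j<2\nu$, let $G_{lj}$ be the inner product of $(-i\xi)^j$ and $(-i\xi)^l$ associated with $\|\cdot\|_{(s)}$.

*Step 1: the norm.* Substitute $\omega=\lambda\xi$ in the first two terms of (15) and use dominated convergence. The squared contribution of $\zeta$ is
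$$\lesssim\lambda^2R^2\Big(1+\int_0^1(\lambda+\omega)^{-1-2\theta}d\omega\Big)\lesssim R^2\varepsilon^2.$$
Hence
$$\lambda\|\mu\|_{-s-1,\lambda}=\|P\|_{(s+1)}+o(|p_k|)+O(R\varepsilon). \tag{16}$$

*Step 2: the lower coefficients.* Fix $\psi\in C_c^\infty(0,1)$ with integral one, and let $l<k$. Then
$$\frac1{2\pi}\int(\lambda^2+\omega^2)^{-s}\hat\mu\,\overline{x^l\hat\psi}\,d\omega=\int g^{(l)}\psi=O(R).$$
Insert (15) and multiply by $\lambda^{\nu-l}\le\lambda^{1+\theta}$. The contribution of $\zeta$ is
$$\lesssim R\lambda^{1+\theta}\Big(1+\int_0^1(\lambda+\omega)^{-1-2\theta}d\omega\Big)\lesssim R\varepsilon.$$
Since $l+k\le2k-1<2\nu$, dominated convergence gives
$$\sum_{j\le k}(G_{lj}+o(1))p_j=O(R\varepsilon)\qquad(l<k).$$
The Gram matrix $(G_{lj})_{l,j<k}$ is invertible. Let $H=\sum_{j\le k}H_j(-i\xi)^j$ be defined by $H_k=1$ and $\sum_jG_{lj}H_j=0$ for $l<k$. Then
$$p_j=p_k(H_j+o(1))+O(R\varepsilon). \tag{17}$$

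*Step 3: the top coefficient.* We have
$$b(g)=\frac1{2\pi}\int(\lambda^2+\omega^2)^{-s}\hat\mu\,\overline{x^k\hat w}\,d\omega.$$
If $\lambda$ is replaced by $0$, the contribution of $\zeta$ is the absolutely convergent integral $(2\pi)^{-1}\int|\omega|^{-1-2\theta}\hat\gamma\,\overline{\hat w}\,d\omega$. As $\gamma$ has mass zero, this is a multiple of $\iint|t-t'|^{2\theta}w(t')\,dt'\,d\gamma(t)$, with $\log|t-t'|$ as the kernel if $\theta=0$. It vanishes by the classical identity [13]
$$\int_0^1|t-t'|^{2\theta}(t'(1-t'))^{-1/2-\theta}dt'=\frac\pi{\cos\pi\theta}\qquad(0<t<1,\ |\theta|<\tfrac12), \tag{18}$$
or by its derivative at $\theta=0$.

Now $|(\lambda^2+\omega^2)^{-s}-|\omega|^{-2s}|\lesssim|\omega|^{-2s}\min\{1,\lambda^2/\omega^2\}$. For $\lambda\le1$, the contribution of $\zeta$ is therefore at most a multiple of
$$R_0\int_0^1\omega^{-2\theta}\min\{1,\lambda^2/\omega^2\}\,d\omega+\lambda^2R_0. \tag{19}$$
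Here the Cauchy–Schwarz inequality was used on $|\omega|>1$. At $\lambda=1$, (15) and (19) prove the last claim of the lemma. As $\lambda\to0$, (19) is $o(R)$, so
$$b(g)=\lambda^{-\theta}\sum_{j<k}(G_{kj}+o(1))p_j+m_kW(\lambda)+o(R),\qquad W(\lambda)=\frac1{2\pi}\int\frac{\omega^{2k}|\hat w|^2}{(\lambda^2+\omega^2)^s}d\omega.$$
The behaviour of $W$ depends on the sign of $\theta$:

- for $\theta>0$, $W(\lambda)\sim G_{kk}\lambda^{-2\theta}$;
- for $\theta=0$, $W(\lambda)\sim\pi^{-1}\log(1/\lambda)$;
- for $\theta<0$, $W(\lambda)\to W(0)=\Gamma(-2\theta)\Gamma(1-2\theta)/\Gamma(\frac12-\theta)^2$.

The last value follows from (18), because $|\omega|^{-1-2\theta}$ is the Fourier transform of $\pi^{-1}\Gamma(-2\theta)\cos(\pi\theta)|t|^{2\theta}$.

Insert (17), and note that $p_k=m_k\lambda^{-\theta}$ and $\lambda^{-\theta}\varepsilon\to0$. We obtain
$$b(g)=m_kD(\lambda)(1+o(1))+o(R), \tag{20}$$
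where $D(\lambda)$ equals $\lambda^{-2\theta}\|H\|_{(s)}^2$, $\pi^{-1}\log(1/\lambda)$ and $W(0)$ in the three cases.

*Step 4: the constant.* Let $q=\|H\|_{(s+1)}^2$, and suppose first that $\theta>0$. The orthogonal polynomial $H$ is proportional to $(1+\xi^2)^s\partial^k(1+\xi^2)^{k-s}$, whose leading coefficient is $(-1)^k\Gamma(2s-k)/\Gamma(2s-2k)$. Integrating by parts $k$ times evaluates $\|H\|_{(s)}^2$. Integrating the derivative of $\xi|H|^2(1+\xi^2)^{-s}$ over $\mathbb R$ gives $q=\theta\|H\|_{(s)}^2/s$. The result is
$$q=\frac{4^\theta k!\,\Gamma(1+\theta)^2}{2\pi s\,\Gamma(2s-k)}.$$
For fixed $k$ both sides are analytic in $s>k$, so the formula also holds for $\theta\le0$.

The ratio $q\lambda^{-2\theta}/(D(\lambda)^2\rho(\lambda))$ is constant. It equals $\theta^2/(s^2q)$, $\pi^2q$ and $q/W(0)^2$ in the three cases. By Lemma 3.1(c) and the duplication formula, each of these is $\tau(0)C_\nu$. Since $\varepsilon=o(\rho(\lambda)^{1/2})$, (14) follows from (16), (17) and (20). □

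**Lemma 3.7.** *For arbitrary $f$ and all $\lambda$ below a constant depending only on $\nu$, we have $A_N(\lambda)\lesssim\rho(\lambda)Q_N(1)$. If $f$ is admissible, then:*

*(a) $A_N(\lambda_N)/\rho(\lambda_N)\to\tau(0)B(f)$ whenever $\lambda_N\to0$;*

*(b) $A_N(\lambda_N)\to A_f(\lambda)$ whenever $\lambda_N\to\lambda\in(0,\infty)$, and $A_f(\lambda)>0$ if $\int_0^1f^2>0$;*

*(c) $A_N(\lambda_N)/\lambda_N^{2s}\to\int_0^1f^2$ whenever $\lambda_N\to\infty$ and $h\lambda_N\to0$.*

*Proof.* For $\lambda\le1$ the function $I_{N,\lambda}f-I_Nf$ vanishes at the points $t_n$. By Lemma 3.4(b) and (2),
$$\|I_{N,\lambda}f-I_Nf\|_{H^s(0,1)}+h^{-s}\|I_{N,\lambda}f-I_Nf\|_{L^2(0,1)}\lesssim\|I_Nf\|_{s-1}. \tag{21}$$
In particular, $\|I_{N,\lambda}f\|_{H^s(0,1)}^2+\|\mu_{N,\lambda}\|_{-s-1}^2\lesssim Q_N(1)$. The first claim now follows from (13) or (14).

(b) and (c). The quantity $A_N(\lambda)^{1/2}$ is a seminorm in $f$. By Lemmas 3.3 and 3.4(a), it suffices to prove the limits for $f=\varphi\in C_c^\infty(\mathbb R)$. The same bounds then show that $A_{\varphi_j}(\lambda)$ converges to $\lim_NA_N(\lambda)$. Write $u_N=I_{N,\lambda_N}\varphi$.

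In (b) we have $\limsup\|u_N\|_{s,\lambda}\le\|\varphi^\lambda\|_{s,\lambda}$, and every weak limit of $u_N$ equals $\varphi$ on $[0,1]$. Hence $u_N\to\varphi^\lambda$ in $H^s$, which gives the limit. For $\psi\in C_c^\infty(0,1)$, duality and passage to the limit in $j$ give $\lambda|\int f\psi|\le A_f(\lambda)^{1/2}\|\psi\|_{1-s,\lambda}$. This proves positivity.

In (c) we have $A_N(\lambda_N)\le Q_N(\lambda_N)\le\|\tilde\varphi\|_{s,\lambda_N}^2$ for every $\tilde\varphi\in C_c^\infty(\mathbb R)$ that equals $\varphi$ on $[0,1]$. So the upper limit is at most $\inf\|\tilde\varphi\|_0^2=\int_0^1\varphi^2$. By (2), $\|u_N-\varphi\|_{L^2(0,1)}\lesssim(h\lambda_N)^s\to0$. For $\psi\in C_c^\infty(0,1)$,
$$\Big|\int u_N\psi\Big|\le\frac{A_N(\lambda_N)^{1/2}}{\lambda_N^s}\cdot\lambda_N^{s-1}\|\psi\|_{1-s,\lambda_N},$$
and the last factor tends to $\|\psi\|_0$. Taking the supremum over $\psi$ gives the lower bound.

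(a) Let $g_N=I_{N,\lambda_N}f$. By (21) and Lemma 3.3, $g_N-I_Nf\to0$ weakly in $H^s(0,1)$, and $g_N$ is bounded in $H^r(0,1)$.

Suppose $|\theta|<1/2$. By Lemma 3.6, $|b(I_N(f-\varphi_j))|\lesssim\|I_N(f-\varphi_j)\|_r$. Also $I_N\varphi_j\to\varphi_j$ in $H^s(0,1)$. Hence $b(I_Nf)$ and $b(\varphi_j)$ converge to the same limit $b(f)$, and so $b(g_N)\to b(f)$. Apply (14), in which $R$ is bounded by Lemma 3.4(b).

Suppose $s=p$. On each of the two exterior half-lines, $I_Nf$ lies in a fixed $p$-dimensional space. Its endpoint derivatives of order at most $p-1$ are therefore $\lesssim\|I_Nf\|_0$. Applying this to $f-\varphi_j$ shows that these derivatives, and hence those of $g_N$, converge to the derivatives of $f$. By (13),
$$A_N(\lambda_N)/\lambda_N\to\tfrac12\big(f^{(p-1)}(0)^2+f^{(p-1)}(1)^2\big)=\tau(0)B(f).\qquad□$$

We can now prove the main results. The first does not require admissibility.

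**Theorem 3.8.** *Let $\nu>0$ and let the points be quasi-uniform. Suppose that $f$ is Riemann integrable and not almost everywhere equal to a polynomial of degree at most $\nu$. Then the maximum likelihood estimates exist for all large $N$, and every choice of them satisfies $\lambda_{\rm ML}=o(N)$ and*
$$\lim_{N\to\infty}\frac{\sigma_{\rm ML}^2\lambda_{\rm ML}^{2\nu}}{V_N}=\frac{\Gamma(\nu)}{2\sqrt\pi\,\Gamma(\nu+\frac12)}.$$

*Proof. Step 1: the size of $Q_N$.* We claim that
$$\liminf Q_N(0)>0,\qquad Q_N(1)\lesssim Q_N(0),\qquad h^{2s}Q_N(1)\to0, \tag{22}$$
where constants may now depend on $f$.

If the first claim fails, then along a subsequence there are interpolants $u_N$ with $|u_N|_s\to0$. Applying (2) to $u_N-\varphi$, with $\varphi$ smooth and close to $f$ in $L^2$, shows that $u_N\to f$ in $L^2(0,1)$. For $j=\lfloor\nu\rfloor+1$ and $\psi\in C_c^\infty(0,1)$, the norm $\|\psi^{(j)}\|_{-s,0}$ is finite, so $\int u_N\psi^{(j)}\to0$. Thus $f^{(j)}=0$ as a distribution, contrary to the assumption.

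By (2) and an extension operator, $Q_N(1)\lesssim Q_N(0)+[f]_N^2$, which gives the second claim. By (3), $h^sQ_N(1)^{1/2}\lesssim h^s\|\varphi\|_s+[f-\varphi]_N$ for all $\varphi\in C_c^\infty(\mathbb R)$, which gives the third.

*Step 2: existence and localisation.* Fix $\epsilon>0$. For $\lambda\ge\epsilon N$, the eigenvalues of the correlation matrix $K(\lambda)/\Phi_\lambda(0)$ lie between positive constants depending on $\epsilon$. The upper bound follows from exponential decay of the kernel, and the lower bound from interpolation by disjoint bumps. Since $|y|^2\gtrsim N$,
$$\ell_N(\lambda)\ge N\log N-C_\epsilon N\qquad(\lambda\ge\epsilon N).$$
Hadamard's inequality gives $\det K(N)\le(c_\nu N^{-2\nu})^N$. By (4) and Lemma 3.1, $\log\det K(1)-\log\det K(N)\le CN$. Therefore
$$\ell_N(1)\le N\log N+N\log\big(h^{2s}Q_N(1)\big)+CN.$$
By (22), $\ell_N(1)<\inf_{\lambda\ge\epsilon N}\ell_N(\lambda)$ for large $N$. Also $\ell_N(\lambda)\to\infty$ as $\lambda\to0$, because $Q_N(0)>0$ and $\tau_N\ge\nu/s$. So minimisers exist and all lie below $\epsilon N$.

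*Step 3: the limit.* Fix a small $\epsilon>0$. If $\lambda_{\rm ML}\le\epsilon$, then $Q_N(\lambda_{\rm ML})\le Q_N(\epsilon)$. Otherwise $\ell_N(\lambda_{\rm ML})\le\ell_N(\epsilon)$ and (4) give
$$N\log\frac{Q_N(\lambda_{\rm ML})}{Q_N(\epsilon)}\le2s\int_\epsilon^{\lambda_{\rm ML}}\tau_N(\lambda)\frac{d\lambda}\lambda=o(N).$$
In both cases $Q_N(0)\le Q_N(\lambda_{\rm ML})\le(1+o(1))Q_N(\epsilon)$. By (4), Lemma 3.7 and (22),
$$\frac{Q_N(\epsilon)}{Q_N(0)}-1\lesssim\int_0^\epsilon\rho(\lambda)\frac{d\lambda}\lambda.$$
The integral tends to zero with $\epsilon$. Hence $Q_N(\lambda_{\rm ML})/N\sim V_N$. □

**Theorem 3.9.** *In the setting of Theorem 3.8, suppose also that $f$ is admissible. The following statements hold along the full sequence or any subsequence.*

*(i) If $V_N\to0$, then $\lambda_{\rm ML}\to0$ and*
$$\frac{V_N}{\rho(\lambda_{\rm ML})}\to B(f).$$

*(ii) If $V_N\to V\in(0,\infty)$, then $\lambda_{\rm ML}$ eventually stays in a compact subset of $(0,\infty)$, and each of its limit points is a global minimiser of*
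$$\mathcal L_V(\lambda)=\int_1^\lambda\Big(\frac{A_f(x)}V-\tau(x)\Big)\frac{dx}x.$$
*For a given $f$, this function has at most one minimiser for all but countably many $V$. When the minimiser $\lambda_*$ is unique, $\lambda_{\rm ML}\to\lambda_*$ and $\sigma_{\rm ML}^2\to c_\nu V\lambda_*^{-2\nu}$.*

*(iii) If $V_N\to\infty$, then*
$$\lambda_{\rm ML}\sim\Big(\frac{V_N}{2\int_0^1f^2}\Big)^{1/(2\nu)},\qquad\sigma_{\rm ML}^2\to\frac{\Gamma(\nu)}{\sqrt\pi\,\Gamma(\nu+\frac12)}\int_0^1f^2.$$

*Proof.* By (5) and Theorem 3.8, $V_N\sim A_N(\lambda_{\rm ML})/\tau_N(\lambda_{\rm ML})$ and $h\lambda_{\rm ML}\to0$. Take any subsequence along which $\lambda_{\rm ML}\to\lambda_*\in[0,\infty]$. Lemmas 3.1 and 3.7 give three possibilities:

- if $\lambda_*=0$, then $V_N/\rho(\lambda_{\rm ML})\to B(f)$, so $V_N\to0$;
- if $0<\lambda_*<\infty$, then $V_N\to A_f(\lambda_*)/\tau(\lambda_*)\in(0,\infty)$;
- if $\lambda_*=\infty$, then $V_N/\lambda_{\rm ML}^{2\nu}\to2\int_0^1f^2$, so $V_N\to\infty$.

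The three behaviours of $V_N$ exclude one another. Together with Theorem 3.8 this proves (i), (iii), and the compactness in (ii).

In (ii), the same lemmas show that $A_N\to A_f$ and $\tau_N\to\tau$ locally uniformly on $(0,\infty)$. By (4) the derivatives $Q_N'$ are locally bounded, so $Q_N/N\to V$ locally uniformly. Integrating (4) shows that $\ell_N-\ell_N(1)\to2s\mathcal L_V$ locally uniformly. Hence limit points of minimisers are minimisers.

Finally, let $\lambda$ and $\lambda'$ minimise $\mathcal L_V$ and $\mathcal L_{V'}$, where $V<V'$. Adding the two minimality inequalities gives $\int_{\lambda'}^\lambda A_f(x)\,dx/x\le0$, so $\lambda\le\lambda'$. The convex hulls of the sets of minimisers thus have disjoint interiors. Only countably many of them can contain more than one point. □

**Corollary 3.10.** *In case (ii) of Theorem 3.9 with $\nu=p-1/2$, every limit point of $\lambda_{\rm ML}$ solves the polynomial equation*
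$$2A_f(\lambda)=V(\lambda+p)$$
*of degree $2p$, with $A_f$ given by (13). In particular, let $\nu=1/2$ and let $f$ be any Riemann integrable function that is not almost everywhere constant. If $V_N\to V\in(0,\infty)$, then $\lambda_{\rm ML}$ converges to the unique positive root $\lambda_*$ of*
$$2\lambda^2\int_0^1f^2+\lambda\big(f(0)^2+f(1)^2-V\big)-V=0, \tag{23}$$
*and $\sigma_{\rm ML}^2\to V/(2\lambda_*)$.*

*Proof.* A minimiser of $\mathcal L_V$ satisfies $A_f=V\tau$. Apply Lemmas 3.1(c) and 3.5. □

### 3.3. Interpretation of the results

**The initial value.** At the first limit in (1), the left side of (23) equals $2\lambda f(0)^2-V$. So in case (ii) the conjecture of [5] holds only when this quantity happens to vanish. The two likelihoods differ by the density of $f(0)$ alone. However, at fixed $v$ the dependence of the entire log-likelihood on $\lambda$ stays bounded as $N\to\infty$, so this one factor never becomes negligible. The second limit in (1) does carry over, by Theorem 3.8.

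**Sample paths.** Let $f$ be drawn from the model with parameters $(v_0,\lambda_0)$. Then $Q_N(\lambda_0)/v_0$ is $\chi_N^2$ distributed, so $Q_N(\lambda_0)/N\to v_0$ almost surely by the Borel–Cantelli lemma. The difference $Q_N(\lambda_0)-Q_N(0)$ is bounded by Lemma 3.3, Lemma 3.4(a) and the proof of Lemma 3.4(b). Thus $V_N\to v_0$ almost surely. Case (ii) is therefore a pathwise, unconstrained counterpart on the interval of the stochastic results in [19, 2].

**Smooth functions.** Let $f\in H^s(0,1)$ satisfy the assumptions of Theorem 3.8. Then $f$ is admissible and $V_N\asymp1/N$. If $B(f)>0$, case (i) gives
$$\lambda_{\rm ML}\sim\Big(\frac{V_N}{B(f)}\Big)^{1/(2\operatorname{dist}(\nu,\mathbb Z))}\quad(\nu\notin\mathbb N),\qquad \log\frac1{\lambda_{\rm ML}}\sim|b(f)|\sqrt{\frac\pi{\nu(\nu+1)V_N}}\quad(\nu\in\mathbb N).$$
The fitted correlation length $1/\lambda_{\rm ML}$ thus grows like $N$ for half-integer $\nu$. It grows like a higher power as $\nu$ approaches an integer, and exponentially in $\sqrt N$ at an integer.

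## 4. EXAMPLES

The first two examples revisit functions from [5]. The third shows that admissibility cannot be dropped. The points are equispaced throughout.

### 4.1. Exponential function

Let $f(t)=e^{-at}$ with $a>0$. The Ornstein–Uhlenbeck prior gives $\lambda_{\rm ML}=a$ and $\sigma_{\rm ML}^2=0$ [5, Section 4.3]. For the Matérn $1/2$ prior we have $NV_N\to a(1-e^{-2a})/2$ and $B(f)=1+e^{-2a}$. Hence
$$\lambda_{\rm ML}\sim\frac{a\tanh a}{2N},\qquad\sigma_{\rm ML}^2\to\frac{1+e^{-2a}}2.$$
Here it is the scale estimate that vanishes, while the magnitude estimate has a positive limit.

### 4.2. Discontinuous function

The function in [5, Equation (11)] has $f(0)=f(1)=1/2$, $V=121/4050$ and $\int_0^1f^2\approx0.4035$. For the Matérn $1/2$ prior, (23) gives
$$\lim\lambda_{\rm ML}\approx0.0578,\qquad\lim\sigma_{\rm ML}^2\approx0.258.$$
The conjectured limits are $0.0370$ and $0.4035$.

### 4.3. Function with an endpoint singularity

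Let $\nu=3/2$, so that $r=1$, and let $f(t)=t\log t$ with $f(0)=0$. This function is in $C^\alpha$ for every $\alpha<r$ and is smooth away from $0$.

Let $d=t_2$. The identity $f(2d)-2f(d)+f(0)=2d\log2$ forces $\int(u'')^2\gtrsim1/d$ for every interpolant $u$. Replacing $f$ on $[0,d]$ by $t\log d+t(t/d-1)$ gives an interpolant with $\int_0^1(u'')^2\le5/d$. Thus $V_N\asymp1$.

Suppose that $\lambda_{\rm ML}$ had a limit point in $(0,\infty)$. Along the corresponding subsequence, (5) and Theorem 3.8 would bound $A_N(\lambda_{\rm ML})$. By (13), the fitted interpolant $u$ would then have bounded $u'(0)$. It also satisfies $\|u''\|_0^2\lesssim N$. Hence
$$|d\log d|=|u(d)|\le d|u'(0)|+d^{3/2}\|u''\|_0\lesssim d,$$
a contradiction. So Theorem 3.9(ii) fails for this function, and the Hölder threshold $r$ cannot be lowered in general.

## 5. CONCLUSIONS AND DISCUSSION

For a Matérn prior of any smoothness on an interval, with quasi-uniform points, the single quantity $V_N$ governs the maximum likelihood estimates. Under the assumptions of Theorem 3.8 it determines $\sigma_{\rm ML}^2\lambda_{\rm ML}^{2\nu}$ to first order. For admissible functions it also determines whether $\lambda_{\rm ML}$ vanishes, stabilises or diverges. This answers the two questions left open in [5], the first in the negative.

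Some questions remain. If $B(f)=0$, Theorem 3.9(i) gives only $V_N=o(\rho(\lambda_{\rm ML}))$. We have no closed form for $A_f$ and $\tau$ unless $\nu$ is a half-integer. Clustered points and higher dimensions are not covered. In higher dimensions the trace $\tau_N$ is no longer bounded in $N$, so a different normalisation of $V_N$ would be needed.

## 6. REFERENCES

[1] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numerische Mathematik*, 107:181–211, 2007.

[2] S. Castruccio. Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. *arXiv:2612.19977*, 2026.

[3] T. Karvonen. Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. *SIAM/ASA Journal on Uncertainty Quantification*, 11(4):1225–1257, 2023.

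[4] T. Karvonen and C. J. Oates. Maximum likelihood estimation in Gaussian process regression is ill-posed. *Journal of Machine Learning Research*, 24(120):1–47, 2023.

[5] T. Karvonen, F. Tronarp, and S. Särkkä. Asymptotics of maximum likelihood parameter estimates for Gaussian processes: the Ornstein–Uhlenbeck prior. In *29th IEEE International Workshop on Machine Learning for Signal Processing*, 2019.

[6] T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates, and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA Journal on Uncertainty Quantification*, 8(3):926–958, 2020.

[7] C. G. Kaufman and B. A. Shaby. The role of the range parameter for estimation and prediction in geostatistics. *Biometrika*, 100(2):473–484, 2013.

[8] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications*, volume I. Springer, 1972.

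[9] F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constructive Approximation*, 24:175–186, 2006.

[10] M. Naslidnyk, M. Kanagawa, T. Karvonen, and M. Mahsereci. Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. *arXiv:2307.07466*, 2023.

[11] J. A. Nitsche and A. H. Schatz. Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation*, 28:937–958, 1974.

[12] S. J. Petit. An asymptotic study of the joint maximum likelihood estimation of the regularity and the amplitude parameters of a periodized Matérn model. *arXiv:2209.07791*, 2022.

[13] G. Pólya and G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *Journal für die reine und angewandte Mathematik*, 165:4–49, 1931.

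[14] S. Pramanick and T. Karvonen. Lengthscale estimation for the Gaussian kernel and deterministic response functions. *arXiv:2611.13930*, 2026.

[15] G. Song, J. Riddle, G. E. Fasshauer, and F. J. Hickernell. Multivariate interpolation with increasingly flat radial basis functions of finite smoothness. *Advances in Computational Mathematics*, 36(3):485–501, 2012.

[16] W. Xu and M. L. Stein. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA Journal on Uncertainty Quantification*, 5(1):138–175, 2017.

[17] Z. Ying. Asymptotic properties of a maximum likelihood estimator with data from a Gaussian process. *Journal of Multivariate Analysis*, 36(2):280–296, 1991.

[18] H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *Journal of the American Statistical Association*, 99(465):250–261, 2004.

[19] H. Zhang and D. L. Zimmerman. Towards reconciling two asymptotic frameworks in spatial statistics. *Biometrika*, 92(4):921–936, 2005.
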